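# Global Extremes of Projected Kurtosis in Log-Concave Mixtures, With a Fixed Power of the Dimension

Claude

*Autonomous unpublished manuscript*

Cluster identification by kurtosis requires the directions of largest and smallest projected kurtosis, and the usual algorithms guarantee only local optima. This article shows that the global optima can be approximated at a cost whose exponent depends neither on the accuracy nor on the number of clusters. The data are $n\ge fp^4$ independent observations from a mixture of log-concave distributions in $\mathbb R^p$, with arbitrary means and covariances and with weights at least $\alpha$. A randomized algorithm finds both extremes to within $\varepsilon$, with probability at least .9, in $O(np^4)+fp^8$ real-arithmetic operations. The constant $f$ depends only on $\alpha$ and $\varepsilon$. The result extends to Lipschitz indices of the third and fourth moments of projections of any fixed dimension. The constant is far too large for practice, and a cost polynomial in both $p$ and $1/\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

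KEY WORDS: Approximation scheme; Cumulant tensor; Poincaré inequality; Projection pursuit; Random matrices.

## 1. INTRODUCTION

Projection pursuit looks for structure in multivariate data by optimizing an index over low-dimensional projections (Friedman and Tukey 1974; Huber 1985). Two of the best known indices use only the first four moments. Jones and Sibson (1987) combined skewness and kurtosis. Peña and Prieto (2001) used both extremes of the kurtosis, and related them to the linear discriminant rules for two populations. The theory behind these proposals concerns global optimizers, whereas the algorithms compute local ones. Peña and Prieto pointed out this difference and gave experimental evidence that it does little harm. They also asked that the criterion be cheap to optimize when the dimension $p$ is large. The question is whether global optimization can meet that demand.

For arbitrary data the outlook is poor. Maximizing the kurtosis is a $2\to4$ norm problem for the whitened data matrix. Barak et al. (2012) gave hardness results for this norm, and recent polynomial-time algorithms for general matrices lose a power of $p$ (Hopkins and Tiegel 2026). Positive results need more structure. Brubaker and Vempala (2008) and Radojičić, Nordhausen, and Virta (2021) treat normal components. Anderson et al. (2024) cluster separated, centered normal mixtures with an exponent independent of the number of components, by passing to a subspace of bounded dimension. For log-concave distributions, Storozhenko (2026) certifies directional moments up to constant factors, which does not locate their extremes.

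The closest optimization result that we know is that of Barak, Kelner, and Steurer (2014). They maximize a quartic form to within $\varepsilon$ in time $\mathrm{poly}(p)\exp(\mathrm{poly}(1/\varepsilon))$ when it is given by a positive semidefinite matrix of Frobenius norm at most one. Cumulants do not satisfy this condition. Even for independent uniform coordinates, the fourth cumulant has Frobenius norm of order $\sqrt p$.

A second relevant technique contracts a tensor with a normal vector and waits for the rare event that one component dominates the spectrum (Ma, Shi, and Steurer 2016; Schramm and Steurer 2017). The contracted matrix has noise of order $\sqrt{\log p}$, so a component of size $\varepsilon$ appears with probability $p^{-O(1/\varepsilon^2)}$. Used directly, this technique gives an exponent that grows with the accuracy.

In this article we remove that growth for mixtures of log-concave distributions, with no assumption of normality, independence, or separation. The main step is to enlarge the span of the slices of the tensor by their products. The enlarged space nearly contains the rank-one matrices of interest, so a weak signal becomes a signal of size one. The enlargement raises the variance of the noise, but this only multiplies the number of trials by a constant. We then avoid enumerating combinations of the directions found, and obtain one subspace of bounded dimension that reproduces the third and fourth moments of every projection.

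Section 2 states the results and reduces them to a problem about polynomials. Section 3 gives the procedure for that problem and proves its correctness. Section 4 discusses the limits of the approach. Two auxiliary results are proved in the Appendixes.

## 2. PROJECTION CRITERIA AND TAME FORMS

Let $X$ have distribution $\sum_{i=1}^k\alpha_iP_i$ on $\mathbb R^p$, with nonsingular covariance matrix $\Sigma$. We assume that, for every $i$ and every smooth $h$,

$$
\alpha_i\ge\alpha,\qquad \operatorname{Var}_{P_i}h\le\kappa\,E_{P_i}[\nabla h'\,\Sigma\,\nabla h]. \tag{1}
$$

Log-concave components satisfy the second condition. The Kannan–Lovász–Simonovits theorem states that a log-concave law with covariance $V$ obeys $\operatorname{Var}h\le C_0E[\nabla h'V\nabla h]$ for a universal $C_0$ (Bizeul, Klartag, and Lehec 2026; Song and Zhang 2026; Balasubramanian and Kasiviswanathan 2026). The component covariances satisfy $\alpha_iV_i\preceq\Sigma$, so $\kappa=C_0/\alpha$ is admissible. Log-concavity is used in no other way.

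Let $x_1,\dots,x_n$ be a sample with mean $\bar x$ and covariance matrix $S$ (divisor $n$). A *view* is a $p\times r$ matrix $D$ with $D'SD=I_r$. Its *moments* are the third and fourth sample moments, including the mixed ones, of $D'(x_a-\bar x)$. For $r=1$ they are the skewness and the kurtosis.

We count arithmetic operations on real numbers and draws of normal variables. The spectral decomposition of a symmetric $N\times N$ matrix counts as $O(N^3)$ operations. The letter $f$ denotes constants that do not depend on $p$ or $n$.

**Theorem 1.** Fix $\alpha,\kappa,\varepsilon>0$ and $r\ge1$. There are a constant $f=f(\alpha,\kappa,r,\varepsilon)$ and a randomized algorithm with the following property. Given $n\ge fp^4$ independent observations from a mixture satisfying (1), with $p\ge r$, it performs $O(np^4)+fp^8$ operations. With probability at least .9 it returns a subspace $E$ of dimension at most $f$ such that, for every view $D$, some view with columns in $E$ has all its moments within $\varepsilon$ of those of $D$.

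**Corollary 1.** Under the assumptions of Theorem 1, each of the following holds with probability at least .9.

(a) Consider an index that is a function of the moments, Lipschitz on bounded sets. A view within $\varepsilon$ of its global maximum is found in $O(np^4)+fp^8$ operations, where $f$ also depends on the index.

(b) The $2p$ directions of Peña and Prieto (2001, sec. 3.1) are found in $O(np^4)+fp^9$ operations. Each has kurtosis within $\varepsilon$ of the global extreme over the directions uncorrelated with its predecessors in the same set of $p$.

For $r=1$ these guarantees also hold for the population skewness and kurtosis.

The proofs rest on one property of polynomials. A *form* of degree $j$ is a homogeneous polynomial $F$, identified with the symmetric tensor such that $F(v)=F(v,\dots,v)$. A dot stands for the remaining free arguments, and $\|\cdot\|$ is the Frobenius norm. Call a tensor *$B$-tame* if fixing any one of its arguments at a unit vector leaves a tensor of norm at most $B$.

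A linear form is $B$-tame when its norm is at most $B$, and a quadratic form when its operator norm is. Any tensor of norm at most $B$ is $B$-tame. Tameness is preserved by symmetrization and by composition with a contraction in any argument, and it implies $|F(u_1,\dots,u_j)|\le B\prod|u_i|$.

**Theorem 2.** Let $F_1,\dots,F_m$ be 1-tame forms of degrees between one and four on $\mathbb R^p$, and let $\varepsilon>0$. In $f(m,\varepsilon)p^8$ operations, a randomized algorithm returns a subspace $E$ of dimension at most $f(m,\varepsilon)$. With probability at least $1-1/(100p)$, for every $v$ with $|v|\le1$ there is $v^*\in E$ such that

$$
\big||v^*|^2-|v|^2\big|\le\varepsilon,\qquad \max_b|F_b(v^*)-F_b(v)|\le\varepsilon .
$$

The moments of a mixture are not tame, but they can be written in terms of a bounded number of tame forms. Put $y_a=S^{-1/2}(x_a-\bar x)$ and $M_j(v)=n^{-1}\sum_a(v'y_a)^j$. Since $k\le1/\alpha$, we use $k=\lfloor1/\alpha\rfloor$ in the algorithm.

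**Lemma 1.** Assume (1) and $n\ge fp^4$, with $f=f(\alpha,\kappa,\varepsilon)$. With probability at least .95, $O(np^4)+fp^6$ operations produce representations

$$
M_3=t_3+\sum_{b=1}^k\tilde l_b\tilde q_b,\qquad M_4=t_4+3\sum_{b=1}^kq_b^2+\sum_{b=1}^kl_bc_b. \tag{2}
$$

Here $l_b,\tilde l_b$ are linear, $q_b,\tilde q_b$ are quadratic, $t_3,c_b$ are cubic, and $t_4$ is quartic. All are $B$-tame with $B=B(\alpha,\kappa)$. On the same event, the sample and population skewness and kurtosis differ by at most $\varepsilon$ in every direction.

The proof is in Appendix A.

*Proof of Theorem 1.* In whitened coordinates a view is a matrix $D$ with orthonormal columns, so $D/\sqrt r$ is a unit vector of $\mathbb R^{pr}$. Let $c$ range over the sums of at most four coordinate vectors of $\mathbb R^r$. Let $F$ range over $|\cdot|^2$ and the forms in (2). The forms $D\mapsto F(Dc)$ are tame, and both their number and their constants depend only on $\alpha,\kappa,r$.

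Apply Theorem 2 to these forms, rescaled, with accuracy $\varepsilon_0$. Let $E\subset\mathbb R^p$ be spanned by the columns of the matrices in the resulting subspace. For each view $D$ we obtain $D^*$, with columns in $E$, such that $|D^*c|^2$, $M_3(D^*c)$, and $M_4(D^*c)$ are within $O(\varepsilon_0)$ of their values at $Dc$. By polarization the same holds for all mixed moments of orders two to four.

In particular $D^{*\prime}D^*=I+O(\varepsilon_0)$. The multilinear forms $M_3$ and $M_4$ are bounded on unit vectors by (2). Hence replacing $D^*$ with $D^*(D^{*\prime}D^*)^{-1/2}$ changes the moments by $O(\varepsilon_0)$. Take $\varepsilon_0$ small enough and return to the original coordinates. ∎

*Proof of Corollary 1.* For (a), restrict $M_3$ and $M_4$ to $E$ and search a fine net of the views in $E$. The size of the net does not depend on $p$.

For (b), the feasible directions at each step are the unit vectors of a subspace, with orthogonal projector $P$. Apply Theorem 2 to $|Pv|^2$ and to the forms in (2) composed with $P$, and search a net of the unit sphere of $PE$. The $2p$ calls fail with total probability at most .02. The last assertion follows from Lemma 1. ∎

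## 3. THE SEARCH PROCEDURE

The procedure for Theorem 2 has three parts. It first generates starting directions, such that any vector with a large quartic value interacts with one of them. It then grows a small subspace around each starting direction. Finally, it keeps a bounded number of representative vectors from these subspaces.

### 3.1 The Computation of the Starting Directions

We need a bound for normal random matrices in which the variance parameter does not multiply $\log p$.

**Lemma 2.** Let $Z_1,\dots,Z_N$ be symmetric $p\times p$ matrices, orthonormal for the Frobenius inner product, with $\sum_lZ_l^2\preceq KI$ and $K>0$. If $Z=\sum_lg_lZ_l$ with independent standard normal $g_l$, then

$$
E\operatorname{tr}\exp(Z^2/5)\le 5^Kp .
$$

The proof is in Appendix B. Thus $\|Z\|_{op}^2$ is typically $O(K+\log p)$, whereas the noncommutative Khintchine inequality gives $O(K\log p)$. Bounds that exploit the covariance of the entries in this way were developed by Bandeira, Boedihardjo, and van Handel (2023). Their general error term contains $(\log p)^{3/4}$, which is too large here. Our proof uses the classical creation and annihilation operators, and we claim no priority for the inequality.

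Let $F$ be a 1-tame quartic and $0<\delta<1$. Let $q$ be the least integer with $(3/4)^q\le\delta/400$, and set

$$
\Lambda=(2/\delta)^{q+1},\qquad \omega=(200\Lambda)^{-2},\qquad K=(q+1)/\omega .
$$

The starting directions are computed as follows.

1. Form the slices $A_{ab}=F(e_a,e_b,\cdot)$. Let $\mathcal G_i$ be the family of ordered products of $i$ slices, indexed by all $i$-tuples of pairs $(a,b)$.
2. Define an operator $\Omega$ on the symmetric matrices by
$$
\langle Y,\Omega Y\rangle=\sum_{i=1}^{q+1}\sum_{\Gamma\in\mathcal G_i}\langle\Gamma,Y\rangle^2 .
$$
3. Let $L$ be the span of the eigenvectors of $\Omega$ with eigenvalue above $\omega$.
4. Draw a standard normal element $Z$ of $L$, and record a unit eigenvector $z$ for its largest eigenvalue. Repeat independently.

The products in step 1 are never listed. The identity $\sum_{\Gamma\in\mathcal G_i}\Gamma\otimes\Gamma=(\sum_{a,b}A_{ab}\otimes A_{ab})^i$ gives $\Omega$ and $L$ in $O(qp^6)$ operations. Each repetition of step 4 costs $O(p^4)$.

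**Lemma 3.** After $f(\delta)p^3(p+\log(1/\eta))$ repetitions, the following holds with probability at least $1-\eta$. Every $w$ with $|w|\le1$ and $|F(w)|\ge\delta$ satisfies $\|F(z,w,\cdot)\|\ge\delta/5$ for some recorded $z$.

*Proof.* We first bound the noise. Tameness gives $\sum_{a,b}|A_{ab}u|^2=\|F(u,\cdot)\|^2\le|u|^2$. Iterating, $\sum_{\Gamma\in\mathcal G_i}|\Gamma u|^2\le|u|^2$, and the same holds for the transposes. Let $Z_l$ be an orthonormal basis of $L$. The projector on $L$ is at most $\Omega/\omega$. Applying this to the matrices $(e_au'+ue_a')/2$ and summing over $a$, we get

$$
\sum_l|Z_lu|^2\le\frac1\omega\sum_{i=1}^{q+1}\sum_{\Gamma\in\mathcal G_i}\Big|\frac{\Gamma+\Gamma'}2u\Big|^2\le K|u|^2 .
$$

Lemma 2 and Markov's inequality now give

$$
P(\|Z\|_{op}\le R)\ge1/2,\qquad R^2=5\log(2\cdot5^Kp). \tag{3}
$$

Next we exhibit the signal. Fix $w_0$ in the unit ball, and let the unit vector $x$ maximize the cubic $G=F(w_0,\cdot)$, with value $\lambda\le1$. Suppose that $\lambda\ge\delta/2$. Put $H=F(w_0,x,\cdot)$, so that $\|H\|\le1$. The first-order condition is $Hx=\lambda x$. For a unit vector $y\perp x$,

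$$
G(x\cos\theta+y\sin\theta)=\lambda\cos^3\theta+3\,y'Hy\,\cos\theta\sin^2\theta+G(y)\sin^3\theta\le\lambda .
$$

Letting $\theta\to0$ gives $y'Hy\le\lambda/2$. Averaging over $\theta=\pm2\pi/3$ gives $y'Hy\ge-\lambda$. So the eigenvalues of $H/\lambda$ on $x^\perp$ lie in $[-1,1/2]$, and

$$
Y_0=\frac H\lambda\Big(\frac{I+H/\lambda}2\Big)^q\quad\text{satisfies}\quad\|Y_0-xx'\|\le\frac{(3/4)^q}\lambda\le\frac1{200}.
$$

Since $H=\sum_{a,b}(w_0)_ax_bA_{ab}$, the power $H^i$ is a linear combination of $\mathcal G_i$ whose coefficient vector has Euclidean norm at most one. Also $Y_0=\sum_{i=1}^{q+1}\gamma_iH^i$ with $\sum|\gamma_i|\le\Lambda$. By the Cauchy–Schwarz inequality,

$$
\langle Y_0,Y\rangle^2\le\Lambda^2\langle Y,\Omega Y\rangle
$$

for every symmetric $Y$. Taking for $Y$ the component of $Y_0$ orthogonal to $L$, we see that this component has norm at most $\Lambda\sqrt\omega=1/200$. Hence the projection $Y_1$ of $xx'$ on $L$ satisfies

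$$
\|Y_1-xx'\|\le.01,\qquad\|Y_1\|\le1. \tag{4}
$$

Consider the symmetric set $\mathcal K=\{Y\in L:\|Y\|_{op}\le R,\ |x'Yx|\le2\}$. The variable $x'Zx$ is centered normal with variance at most one, so (3) gives $P(Z\in\mathcal K)\ge.45$. Let $t^2=6\log(2\cdot5^Kp)$. Shifting the normal density and using the symmetry of $\mathcal K$,

$$
P(Z\in tY_1+\mathcal K)=e^{-t^2\|Y_1\|^2/2}E\big[1_{\mathcal K}(Z)\cosh(t\langle Y_1,Z\rangle)\big]\ge\frac{.45}{(2\cdot5^Kp)^3}. \tag{5}
$$

On this event, (4) shows that the recorded vector satisfies

$$
.99t-2\le x'Zx\le z'Zz\le R+t\big((z'x)^2+.01\big).
$$

Here $R/t=\sqrt{5/6}<.913$, and $t>600$ because $K\ge40{,}000$. Therefore $|z'x|\ge1/4$, and

$$
\|F(z,w_0,\cdot)\|\ge|F(z,w_0,x,x)|=\lambda|z'x|\ge\lambda/4 .
$$

Finally, let $w_0$ range over a $\delta/100$-net of the unit ball, with at most $(300/\delta)^p$ points. By (5) and a union bound, the stated number of repetitions serves every net point with $\lambda\ge\delta/2$, except with probability $\eta$. If $|F(w)|\ge\delta$, its nearest net point has $\lambda\ge.99\delta$. Then $\|F(z,w,\cdot)\|\ge.99\delta/4-\delta/100\ge\delta/5$. ∎

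*Remark 1.* The accuracy enters (5) only through $K$, and $K$ does not affect the power of $p$. This is why the exponent in Theorem 2 is fixed.

### 3.2 The Analysis of the Neighborhoods

Enlarge the list of forms by $|v|^2$ and, for each cubic $F$, by the quartic $\tilde F(v)=|F(v,v,\cdot)|^2$. This quartic is 1-tame. Indeed, fix one argument of $\sum_lF(\cdot,\cdot,e_l)\otimes F(\cdot,\cdot,e_l)$ at a unit vector $u$. The result is obtained from the matrix $F(u,\cdot)$ by applying the contraction $y\mapsto F(y,\cdot)$ to one index. On the unit ball,

$$
F(v)^2\le\tilde F(v). \tag{6}
$$

Let $m$ now denote the length of the enlarged list, and write

$$
\Phi(v)=(F_1(v),\dots,F_m(v)),\qquad \iota(u,w)=\max_{b:\ \deg F_b\ge2}\|F_b(u,w,\cdot)\| .
$$

The map $\Phi$ is 4-Lipschitz from the unit ball to the maximum norm $|\cdot|_\infty$. Every mixed term in the expansion of $F_b(u+w)$ contains both $u$ and $w$. Thus, if $|u|,|w|\le R_0$ and $R_0\ge1$,

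$$
|\Phi(u+w)-\Phi(u)-\Phi(w)|_\infty\le14R_0^2\,\iota(u,w). \tag{7}
$$

Given a subspace $W$ with orthonormal basis $(u_i)$, consider the quadratic form $y\mapsto\sum_{b,i}\|F_b(u_i,y,\cdot)\|^2$, summed over the forms of degree at least two. By tameness its trace is at most $m\dim W$. For $\tau>0$, let the *neighborhood* $W^+$ be spanned by $W$ and the eigenvectors of this form with eigenvalue above $\tau^2$. Then

$$
\dim W^+\le(1+m/\tau^2)\dim W,\qquad \iota(u,w)\le\tau|u||w|\quad(u\in W,\ w\perp W^+). \tag{8}
$$

When $\dim W$ is bounded, computing $W^+$ costs $fp^4$ operations.

The next lemma writes every value of $\Phi$, approximately, as a short sum of values from a computable set.

**Lemma 4.** For $0<\varepsilon\le1$ there is an integer $s=s(m,\varepsilon)$ with the following property. Let $U$ be a subspace on which the linear forms in the list vanish. In $f(m,\varepsilon)p^7(p+\log(1/\eta))$ operations one can compute a finite subset $\mathcal P(U)$ of the unit ball of $U$, together with its image under $\Phi$. With probability at least $1-\eta$, every $w$ in that ball satisfies

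$$
\Big|\Phi(w)-\sum_{i=1}^s\Phi(u_i)\Big|_\infty\le\varepsilon\quad\text{for some }u_1,\dots,u_s\in\mathcal P(U).
$$

*Proof.* Restrict all forms to $U$ and work inside $U$. Set $\delta=\varepsilon/3$, $\rho=\delta^2/10$, $s_1=\lceil\rho^{-2}\rceil$, and $s_2=\lceil m/\delta^2\rceil$. Choose $\tau\le\rho$ and an integer $T$ with $s_1(4T^{-1/2}+18\tau)\le\delta$. Write $Q$ for the vector of quadratic forms in the list. The set $\mathcal P(U)$ consists of $0$ and two kinds of vectors.

1. Apply Lemma 3 to each quartic, with threshold $\delta^2$ and failure probability $\eta/m$. For each recorded $z$, form $W_1=(\operatorname{span}z)^+$ and $W_{j+1}=W_j^+$ for $j\le T$. Include a $\tau$-net of the unit ball of $W_T$.
2. Let $c$ range over a $\delta/(2\sqrt m)$-net of the unit sphere of the space in which $Q$ takes values. Find a maximizer $u_c$ of $c'Q$ on the unit ball of $U$, which is an eigenvector or $0$. Include $u_c/\sqrt{s_2}$.

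Each recorded direction requires $fp^4$ operations, which gives the stated cost.

Suppose that some quartic has absolute value at least $\delta^2$ at $w$. Lemma 3 supplies $z$ with $\iota(z,w)\ge2\rho$. Let $P_j$ be the projector on the corresponding $W_j$. By (8), $\iota(z,w)\le|P_1w|+\tau$, so $|P_1w|\ge\rho$. The increments $P_{j+1}w-P_jw$ are orthogonal, so one of them, with $j\le T$, has norm at most $T^{-1/2}$.

Let $u$ be the net point nearest to $P_jw$, and put $\bar w=w-P_{j+1}w$. From (7) and (8),

$$
|\Phi(w)-\Phi(u)-\Phi(\bar w)|_\infty\le4T^{-1/2}+18\tau,\qquad|\bar w|^2\le|w|^2-\rho^2 .
$$

Repeat with $\bar w$. After at most $s_1$ steps, and with total error at most $\delta$, we reach a vector $w_*$ at which all quartics are smaller than $\delta^2$ in absolute value. By (6), all forms of degree three or four are at most $\delta$ in absolute value at $w_*$.

It remains to reproduce $Q(w_*)$. On the unit ball $|Q|\le\sqrt m$. So for any unit vector $e$, and the net point $c$ nearest to it,

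$$
e'Q(w_*)\le c'Q(u_c)+\delta/2\le e'Q(u_c)+\delta .
$$

Hence $Q(w_*)$ is within $\delta$ of a convex combination of the $Q(u_c)$. An average of $s_2$ independent draws from that combination has mean squared error at most $m/s_2\le\delta^2$. Therefore some $s_2$ vectors of the second kind have values of $Q$ whose sum is within $2\delta$ of $Q(w_*)$.

For a form of degree three or four, the sum over these vectors is at most $s_2^{-1/2}\le\delta$ in absolute value. The linear forms vanish. So the sum of their values of $\Phi$ is within $2\delta$ of $\Phi(w_*)$. Take $s=s_1+s_2$, adding zero vectors if needed. ∎

### 3.3 The Construction of the Subspace

Searching over all $s$-tuples from $\mathcal P(U)$ would put $s$ in the exponent of $p$. Moreover, the members of a tuple may interact, so their values of $\Phi$ need not add. We solve both problems by choosing representatives at different stages. The argument combines an energy increment, as in Frieze and Kannan (1999), with an exchange of distant pieces of the same type, as in algorithms for graphs of bounded degree (Seese 1996).

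Assume $\varepsilon\le1$. Let $\varepsilon_1=\varepsilon/5$, and take $s=s(m,\varepsilon_1)$ from Lemma 4. Divide $[-1,1]^m$ into $J$ cubes of side at most $\varepsilon_1/s$. Set

$$
\tau=\frac{\varepsilon_1}{14s(s+1)^{3/2}},\qquad\ell=s2^J+1,\qquad T=\lceil16/\varepsilon_1^2\rceil .
$$

Let $E_0$ be spanned by the coefficient vectors of the linear forms. For $j=0,\dots,T\ell-1$, carry out the following steps.

1. Compute $\mathcal P(E_j^\perp)$ with accuracy $\varepsilon_1$, fresh randomness, and $\eta=1/(100pT\ell)$.
2. Record the set $\mathcal C_j$ of cubes that meet its image under $\Phi$. Keep one representative vector for each such cube.
3. Let $\bar E_j$ be spanned by $E_j$ and the representatives. Put $E_{j+1}=\bar E_j^{\,+}$, with the neighborhood taken in $\mathbb R^p$ at threshold $\tau$.

The output is $E=E_{T\ell}$.

*Proof of Theorem 2.* The number of stages depends only on $m$ and $\varepsilon$, and $\dim E_{j+1}\le(1+m/\tau^2)(\dim E_j+J)$. This gives the bounds on dimension and cost. Except with probability $1/(100p)$, the conclusion of Lemma 4 holds at every stage. Assume that it does, and fix $v$ in the unit ball.

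Let $P_j$ be the projector on $E_j$. Among the $T$ consecutive blocks of $\ell$ stages there is one, starting at some $j_0$, with $|P_{j_0+\ell}v-P_{j_0}v|\le T^{-1/2}$. Put $a=P_{j_0}v$ and $w=v-P_{j_0+\ell}v$. By (7) and (8),

$$
|\Phi(v)-\Phi(a)-\Phi(w)|_\infty\le4T^{-1/2}+14\tau\le2\varepsilon_1. \tag{9}
$$

There are $s2^J$ stages strictly between $j_0$ and $j_0+\ell$, and at most $2^J$ possible sets $\mathcal C_j$. Hence some $s$ of these stages, $j_1<\dots<j_s$, have the same set of cubes.

Since $w\perp E_{j_1}$, Lemma 4 gives $u_1,\dots,u_s\in\mathcal P(E_{j_1}^\perp)$ with $\sum_i\Phi(u_i)$ within $\varepsilon_1$ of $\Phi(w)$. Let $u_i^*$ be the representative kept at stage $j_i$ for the cube containing $\Phi(u_i)$. Then

$$
\Big|\Phi(w)-\sum_i\Phi(u_i^*)\Big|_\infty\le2\varepsilon_1. \tag{10}
$$

Define $v_0=a$ and $v_i=v_{i-1}+u_i^*$. We have $v_{i-1}\in\bar E_{j_{i-1}}$, while $u_i^*$ is orthogonal to $E_{j_i}$, which contains the neighborhood of that subspace. The summands are therefore orthogonal, $|v_i|\le\sqrt{s+1}$, and $\iota(v_{i-1},u_i^*)\le\tau\sqrt{s+1}$. Applying (7) $s$ times,

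$$
\Big|\Phi(v_s)-\Phi(a)-\sum_i\Phi(u_i^*)\Big|_\infty\le14s(s+1)^{3/2}\tau=\varepsilon_1. \tag{11}
$$

By (9)–(11), the vector $v^*=v_s\in E$ satisfies $|\Phi(v^*)-\Phi(v)|_\infty\le\varepsilon$. The list includes $|v|^2$, so both assertions follow. ∎

*Remark 2.* The mixture model serves only to bound the constant $B$ in Lemma 1. The smallest valid $B$ is a largest singular value, and it can be computed from the data. The guarantee for the sample criterion therefore holds for any data set with nonsingular $S$, with $f$ depending on $k$ and the observed $B$. In Theorem 1 the algorithm stops if $S$ is singular or this value exceeds $B(\alpha,\kappa)$.

## 4. COMPUTATIONAL LIMITS

Theorem 1 moves the whole dependence on the accuracy into a multiplicative constant. That constant cannot be made polynomial, even for a single component. We use the standard reduction of the clique problem to polynomial optimization (see Hillar and Lim 2013), and realize the polynomial as a kurtosis.

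**Theorem 3.** Suppose that a randomized algorithm, given samples from any log-concave distribution, finds with probability at least .9 a direction whose population kurtosis is within $\varepsilon$ of the maximum. If its running time, counted in bit operations, is polynomial in $p$ and $1/\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for the minimum.

*Proof.* Take a graph on $p$ vertices, with edge set $\mathcal E$ and clique number $\nu$. Put $\psi(t)=e^{-1/2}-\cos t$ and $\beta=1/(100p^2)$. Multiply the standard normal density by

$$
h(x)=1\pm\beta\sum_{\{i,j\}\in\mathcal E}\psi(x_i)\psi(x_j).
$$

For a standard normal $g$ we have $E\psi(g)=0$ and $Eg^2\psi(g)=e^{-1/2}$. Also $.98\le h\le1.02$ and $\|\nabla^2h\|_{op}\le3p\beta$. The product is thus a probability density. It is log-concave because $\nabla^2\log h\preceq\nabla^2h/h\preceq I$. Rejection sampling simulates it, to any polynomial number of digits and with negligible error, in polynomial time.

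The density is even in each coordinate, with $EX_i^2=1$ and $EX_i^4=3$. For $i\ne j$, the moment $EX_i^2X_j^2$ equals $1\pm\beta/e$ on edges and $1$ otherwise. The kurtosis along a unit vector $d$ is therefore

$$
3\pm\frac{6\beta}e\sum_{\{i,j\}\in\mathcal E}d_i^2d_j^2 .
$$

By Motzkin and Straus (1965), the maximum of the sum is $(1-1/\nu)/2$. Different values of $\nu$ give extremes that differ by more than $p^{-4}/100$. A direction that is optimal to within $p^{-4}/300$ therefore determines $\nu$. ∎

The results have three further limits. The constant $f$ is a tower of exponentials of bounded height, so the procedure establishes tractability and is not a practical substitute for Newton's method. The exponents four and eight have not been optimized. Finally, optimizing an index does not by itself recover the clusters, since separated normal mixtures can match the first four moments of a normal distribution (Diakonikolas, Kane, and Stewart 2017). What Theorem 1 guarantees is that every pattern of third and fourth moments shown by some view is also shown, to within $\varepsilon$, by a view inside $E$.

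## APPENDIX A: PROOF OF LEMMA 1

Throughout, $B$ denotes constants that depend only on $\alpha$ and $\kappa$.

*Sampling error.* An affine change of the data alters the $y_a$ only by a common orthogonal transformation. We may therefore assume that $EX=0$ and $\Sigma=I$. The component means then have norm at most $\alpha^{-1/2}$. A Poincaré inequality gives exponential tails for linear functions, so $E|X|^8\le Bp^4$.

By Chebyshev's inequality, if $n\ge Bp^4/\varepsilon_0^2$, then with probability at least .95 the raw sample moment tensors of orders one to four are all within $\varepsilon_0$ of their expectations in Frobenius norm. Take $\varepsilon_0$ small and work on this event. Then $|\bar x|\le\varepsilon_0$ and $\|S-I\|_{op}\le2\varepsilon_0$. The first four moments of every unit projection are estimated to within $\varepsilon_0$, which gives the last assertion of the lemma.

Regard $\bar x$ and $S$ as fixed, and let $Y=S^{-1/2}(X-\bar x)$. Expanding $(x-\bar x)^{\otimes j}$ shows that

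$$
M_j=EY^{\otimes j}+\Delta_j,\qquad\|\Delta_j\|\le1\qquad(j=3,4).
$$

The components of $Y$ have means $\mu_i$ with $|\mu_i|\le B$. They satisfy $\operatorname{Var}h\le\kappa_1E|\nabla h|^2$ with $\kappa_1=2\kappa$.

*Cumulants of one component.* We show that these are tame. Bounds of this kind, for all orders, appear in Bizeul, Klartag, and Lehec (2026). Let $\xi$ be a centered component, with covariance $V\preceq\kappa_1I$. For a symmetric matrix $A$,

$$
\operatorname{Var}(\xi'A\xi)\le4\kappa_1E|A\xi|^2\le4\kappa_1^2\|A\|^2 .
$$

For a symmetric tensor $A$ of order three, put $h_A(\xi)=A(\xi)-3\langle A,V\otimes\xi\rangle$. Each coordinate of $\nabla h_A$ is a centered quadratic form, so the preceding bound gives $\operatorname{Var}h_A\le36\kappa_1^3\|A\|^2$. The third and fourth cumulant tensors satisfy

$$
\langle C_3(u,\cdot),A\rangle=\operatorname{Cov}(u'\xi,\xi'A\xi),\qquad\langle C_4(u,\cdot),A\rangle=\operatorname{Cov}(u'\xi,h_A(\xi)).
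$$

By the Cauchy–Schwarz inequality, both are $B$-tame.

Let $S_i=E_iYY'$, $m_i(v)=\mu_i'v$, and $s_i(v)=v'S_iv$. Expressing moments through cumulants gives

$$
\begin{aligned}
M_3&=\sum_i\alpha_i\,(C_{3i}+3m_is_i-2m_i^3)+\Delta_3,\\
M_4&=\sum_i\alpha_i\,(C_{4i}+4m_iC_{3i}+3s_i^2-2m_i^4)+\Delta_4 .
\end{aligned}\tag{A.1}
$$

In particular, $M_4(v)\le B|v|^4$.

*The quadratic forms.* Regard $M_4$ as the positive semidefinite operator $\mathcal M$ on symmetric matrices given by $\langle A,\mathcal MA\rangle=n^{-1}\sum_a(y_a'Ay_a)^2$. Since $\operatorname{Var}_i(Y'AY)\le B\|A\|^2$,

$$
\Big\|\mathcal M-\sum_i\alpha_iS_i\otimes S_i\Big\|_{op}\le B. \tag{A.2}
$$

Let $(\lambda_b,U_b)$, $b\le k$, be the leading eigenpairs of $\mathcal M$, and set $q_b(v)=\sqrt{\lambda_b}\,v'U_bv$. Here and below, lists shorter than $k$ are padded with zeros. From $\sum_bq_b^2\le M_4$ it follows that each $q_b$ is $B$-tame.

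By (A.2), the remaining eigenvalues of $\mathcal M$ are at most $B$. The operator $\sum_i\alpha_iS_i\otimes S_i-\sum_b\lambda_bU_b\otimes U_b$ therefore has bounded operator norm. Its rank is at most $2k$, so its Frobenius norm is also bounded. By (A.1),

$$
N=M_4-3\sum_bq_b^2=4\sum_i\alpha_im_iC_{3i}+(\text{a }B\text{-tame form}). \tag{A.3}
$$

*The linear forms.* Let $F$ be either $M_3$ or $N$, and let $j$ be its degree. By (A.1) and (A.3), $F$ is a tame form plus a sum of products of $m_i$ with tame forms. Fixing arguments in the symmetrized products gives, for unit vectors $u$ and $v$,

$$
\|F(u,v,\cdot)\|\le B,\qquad\text{and}\qquad\|F(u,\cdot)\|\le B\ \text{ if }u\perp\mu_1,\dots,\mu_k. \tag{A.4}
$$

Indeed, in both cases every nonzero term has a fixed argument in its tame factor.

Let $u_1,\dots,u_k$ be the leading eigenvectors of the quadratic form $u\mapsto\|F(u,\cdot)\|^2$, and let $P$ project on their orthogonal complement. By the second bound in (A.4) and the Courant–Fischer theorem, $v\mapsto F(Pv)$ is $B$-tame. Replacing one argument at a time,

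$$
F(v)=F(Pv)+\sum_{b=1}^k(u_b'v)\sum_{i=0}^{j-1}F(u_b,\underbrace{v,\dots,v}_{i},\underbrace{Pv,\dots,Pv}_{j-1-i}).
$$

The inner sums are $B$-tame by the first bound in (A.4). This proves (2). Computing the moments costs $O(np^4)$ operations, and the remaining steps cost $fp^6$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Consider polynomials $h:\mathbb R^N\to\mathbb R^p$ in the variables $g_l$, with $\|h\|_2^2=E|h(g)|^2$. The adjoint of $\partial_l$ is $\partial_l^*=g_l-\partial_l$. Multiplication by $Z$ is therefore $C+C^*$, where $C=\sum_lZ_l\partial_l^*$. The relation $\partial_l\partial_j^*=\partial_j^*\partial_l+1_{\{l=j\}}$ gives

$$
\|Ch\|_2^2=E\sum_l|Z_lh|^2+E\sum_{l,j}(Z_l\partial_jh)'(Z_j\partial_lh).
$$

The first term is at most $K\|h\|_2^2$. For the second, define $W_{abc}=\sum_l(Z_l)_{ab}\,\partial_lh_c$. Then, pointwise,

$$
\sum_{l,j}(Z_l\partial_jh)'(Z_j\partial_lh)=\sum_{a,b,c}W_{abc}W_{acb}\le\sum_{a,b,c}W_{abc}^2=\sum_l|\partial_lh|^2 ,
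$$

where the last equality uses the orthonormality of the $Z_l$.

If $h$ has degree at most $i$, its Hermite expansion gives $E\sum_l|\partial_lh|^2\le i\|h\|_2^2$. Hence $\|Ch\|_2\le\sqrt{K+i}\,\|h\|_2$. The same bound holds for $C^*h$, because $C^*h$ has degree at most $i$ and $\|C^*h\|_2^2=\langle h,CC^*h\rangle$. Thus $\|Zh\|_2\le2\sqrt{K+i}\,\|h\|_2$.

Apply this successively to $h=Z^ie_a$ and sum over $a$, to obtain

$$
E\operatorname{tr}Z^{2j}\le p\,4^jK(K+1)\cdots(K+j-1).
$$

Dividing by $5^jj!$ and summing the binomial series gives $E\operatorname{tr}\exp(Z^2/5)\le p(1-4/5)^{-K}=5^Kp$. ∎
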